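# Any Teacher Will Do: Black-Box Distillation on Hidden Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Distillation trains a small student by querying a large teacher. Existing guarantees for sequence models assume that the teacher is simple: it must be a low-rank model, or extremely close to one. A trained model need not satisfy this even when its data are simple. We show that structure in the data is enough. Suppose that sequences of length $n$ come from an unknown distribution of rank $r$, such as any hidden Markov model with $r$ states. Given samples and queries to an **arbitrary** teacher, we construct a student whose loss on the data is at most the teacher's loss plus $\varepsilon$. The student is specified by a weighted automaton with at most $r$ states per position. The cost is $n^{O(\log 2r)}$ times a polynomial in $1/\varepsilon$ and the alphabet size, which is polynomial for every fixed $r$ and quasi-polynomial in general. No mixing or conditioning assumption is needed. If the teacher is evaluated only on the samples, the task is as hard as learning noisy parities, already for $r=2$.

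## 1 Introduction

Distillation (Buciluǎ et al., 2006; Hinton et al., 2015) is used to compress, interpret and copy trained models. Its appeal is that learning from a trained model should be easier than learning from scratch. When this is true is a basic open question. Boix-Adserà (2024) asks which models can be distilled and at what cost. Goldwasser et al. (2024) ask when oracle access to a labeling function makes learning faster than samples alone.

Hidden Markov models (HMMs) are a natural test case, because learning them from samples is as hard as learning noisy parities (Kearns et al., 1994; Mossel and Roch, 2005). A perfect teacher removes this obstacle. Kakade et al. (2023) and Liu and Moitra (2025) learn any low-rank distribution from queries to its true conditional distributions.

Trained teachers are imperfect in two ways. They make small errors on every token, and these add up until the teacher is far from the data in total variation. They are also unconstrained away from the data, where a learner's queries may well land. Some defenses against copying deliberately give wrong answers there (Kariyappa and Qureshi, 2020). Such a teacher need not be close to any simple model.

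Can a student nevertheless match every teacher when only the data are simple? We show that it can, for log-loss and for all bounded losses. The proof rests on a more general result. We give a learner that maintains a small weighted automaton and accepts as feedback any black-box function that distinguishes the automaton from the data. It can be corrected only $\tilde O(nr)$ times, and the automaton never calls the functions that corrected it. Using the teacher's loss and the student's loss as the distinguishers gives the distillation theorem.

## 2 Related Work

The closest work concerns query learning of sequence models. Liu and Moitra (2025), improving on Kakade et al. (2023), run in time polynomial in all parameters, but the queried model must have low rank. Golowich, Liu and Shetty (2025) allow approximately low *logit* rank, with the approximation error amplified polynomially in the length and rank. The distillation algorithms of Boix-Adserà (2024) also assume structure in the teacher. Arbitrary teachers can be handled by Fourier methods when inputs are uniform and labels have concentrated spectra (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993; Goldwasser et al., 2024). For unrestricted input distributions, queries do not help agnostic learning (Feldman, 2009). To our knowledge, no earlier result covers arbitrary teachers on unknown HMM data, even for a constant number of states.

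We use several known ideas.

- Growing a Hankel submatrix from counterexamples is due to Angluin (1987) and Beimel et al. (2000).
- Building an automaton from moments of past and future features is standard in spectral learning (Hsu, Kakade and Zhang, 2012; Boots, Siddiqi and Gordon, 2011).
- Our potential is the maximal-volume criterion of Goreinov and Tyrtyshnikov (2001), used with the doubling argument of Awerbuch and Kleinberg (2004).
- Balanced splitting, which compounds errors only $\log n$ times, appears in analyses of tensor-train cross approximation (Savostyanov, 2014; Osinsky, 2019). Those analyses assume access to tensor entries.
- Deriving loss guarantees from indistinguishability follows Gopalan et al. (2023).

The new step is Lemma 3. It turns an arbitrary distinguisher into progress on one Hankel submatrix, using only samples of the data.

## 3 Low-Rank Data and Black-Box Teachers

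### 3.1 Problem Definition

Let $\Sigma$ be a finite alphabet, let $n\ge2$, and let $X$ have an unknown distribution $P$ on $\Sigma^n$.

**Definition 1.** $P$ has *rank at most $r$* if, for every $t$, the matrix $(P(uv))_{u\in\Sigma^t,\,v\in\Sigma^{n-t}}$ has rank at most $r$.

Every HMM with $r$ states has rank at most $r$. A string from an $s$-state HMM, followed by its label under a $w$-state automaton, has rank at most $sw$.

A *teacher* is any function of prefixes. It may be a language model $Q(\cdot\mid h)$, judged by its excess log-loss $\mathrm{KL}(P\|Q)$. It may also be a decision rule $\pi$ with values in a finite set $\mathcal A$, judged by

$$\mathrm{Risk}(\pi)=\mathbb E\sum_{t=1}^n \mathrm{loss}_t\big(\pi(X_{<t}),X_t\big)$$

for known losses with values in $[0,1]$. Classification is the case in which only $\mathrm{loss}_n$ is nonzero.

The learner knows $r$, draws independent samples from $P$, and may evaluate the teacher anywhere. It has no access to probabilities or conditional samples of $P$. It must output a student that runs without the teacher. *Cost* counts samples, queries and arithmetic operations on real numbers.

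### 3.2 Notation for Automata and Tests

A *weighted automaton of width at most $r$* is a function

$$F(x)=A_1(x_1)A_2(x_2)\cdots A_n(x_n),$$

where $A_t(o)$ is a real $d_{t-1}\times d_t$ matrix, $d_0=d_n=1$, and $0\le d_t\le r$. It has at most $n|\Sigma|r^2$ parameters and may take negative values. For a prefix $h$, let $F(h)$ be the sum of $F$ over all completions of $h$. This is computed by summing the remaining matrices over $\Sigma$.

A *test* is a function $G$ from strings to $[-1,1]$. For scalar- or matrix-valued $F$, write $F[G]=\sum_xG(x)F(x)$. For scalar $F$, write $\|F\|_1=\sum_x|F(x)|$. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix, and $\mathrm{clip}$ is projection onto $[-1,1]$.

## 4 Issues of Existing Approaches

### 4.1 Querying on the Data: As Hard as Noisy Parity

The usual recipe evaluates the teacher on training samples and fits a student to the answers. This does not remove the cryptographic obstacle.

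**Proposition 1.** Suppose a learner sees only samples from $P$, each with the teacher's prediction of its last symbol. Suppose that, for every binary $P$ of rank at most 2 and every teacher, it outputs with probability $0.9$ a classifier whose error is at most the teacher's error plus $1/32$. Suppose its running time is $\tau=2^{o(n)}$.

Then, given parity examples with noise rate $1/10$, one can in time $\mathrm{poly}(\tau,n)$ output a classifier that agrees with the parity on at least $5/8$ of all inputs, with probability $0.9-o(1)$.

All proofs are in the Appendix.

### 4.2 Copying the Teacher: Too Much to Copy

Let $P$ be uniform on $\{0,1\}^n$, and let $Q(1\mid h)=0.5\pm0.01$ with an independent random sign for each prefix. This teacher loses only about $2\cdot10^{-4}$ nats per token, but reproducing it requires exponentially many signs. The goal must therefore be to match its loss.

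Some assumption on the data is also necessary. Suppose the last bit is a uniformly random function of a uniform prefix, and the teacher is that function. A learner that has seen $q$ prefixes has expected error at least $1/2-q2^{-n}$.

### 4.3 Boosting: The Teacher Stays Inside the Student

Boosting can make a model indistinguishable from any distribution (Trevisan, Tulsiani and Vadhan, 2009). However, the resulting model is assembled from the distinguishers. If a distinguisher calls the teacher, so does the model.

## 5 Learning from Tests & A New Learner

**Theorem 1.** Let $P$ have rank at most $r$, and let $0<\varepsilon,\beta<1$. There is a learner with sample access to $P$ that maintains a weighted automaton $F$ of width at most $r$ while processing up to $m$ tests. Each test is given as an oracle, may depend on everything that has happened so far, and remains available during training. On each test the learner either *accepts*, leaving $F$ unchanged, or *revises* $F$. With probability at least $1-\beta$:

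1. $\|F\|_1\le2$ between tests, and $|F[G]-P[G]|\le\varepsilon$ whenever $G$ is accepted.
2. There are at most $K=O\big(nr(\log n\cdot\log 2r+\log(1/\varepsilon))\big)$ revisions.
3. The total cost is $n^{O(\log 2r)}\,\mathrm{poly}(m,|\Sigma|,1/\varepsilon,\log(1/\beta))$.

### 5.1 The Model

Assume $n=2^L$. Otherwise, pad the data with a fixed symbol, let tests ignore the padding, and sum $F$ over the padded positions.

An *interval of level $\ell$* is a dyadic interval $(a,b]$ of length $2^\ell$. Its tolerance is

$$\varepsilon_\ell=\tfrac{\varepsilon}{2}\,(40r^2)^{\ell-L}.$$

Each cut $0<c<n$ is the midpoint of exactly one interval. If that interval has level $\ell$, set $\delta_c=\varepsilon_{\ell-1}$.

At cut $c$ the learner stores a column $\phi_c$ of $d_c$ prefix features and a column $\psi_c$ of $d_c$ suffix features, all with values in $[-1,1]$. It also stores an invertible empirical estimate $\hat H_c$ of

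$$H_c=\mathbb E\big[\phi_c(X_{\le c})\,\psi_c(X_{>c})^\top\big],$$

and its inverse $W_c=\hat H_c^{-1}$. Initially $d_c=0$. The cuts $0$ and $n$ always carry the single feature $1$ on each side.

For an interval $I=(a,b]$, define

$$M_I(w)=\mathbb E\big[\phi_a(X_{\le a})\,\mathbf 1\{X_I=w\}\,\psi_b(X_{>b})^\top\big].$$

In particular, $M_{(0,n]}=P$.

**Definition 2.** At level $0$, let $\hat M_I$ be an empirical estimate of $M_I$ in which every entry has $\ell_1$ error at most $\varepsilon_0$. These estimates are redrawn whenever features change. For an interval with midpoint $c$, let

$$\hat M_{(a,b]}(uv)=\hat M_{(a,c]}(u)\,W_c\,\hat M_{(c,b]}(v).$$

The learner's model is $F=\hat M_{(0,n]}$.

Features may call earlier tests, but $F$ consists only of numerical matrices. For a test $G$ on $I$, write

$$\mathrm{err}_I(G)=\|\hat M_I[G]-M_I[G]\|_\infty.$$

### 5.2 Conditions at a Cut

The learner maintains one invariant at every cut.

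- **Invertibility (Inv.):** $d_c\le r$ and $\|W_c\|_\infty\le1/\delta_c$.

For a further pair of features $(\phi,\psi)$ at $c$, put $p=\mathbb E[\phi\,\psi_c^\top]$, $q=\mathbb E[\phi_c\,\psi]$ and $s=\mathbb E[\phi\psi]$. The stored features account for this pair if three conditions hold.

- **Row bound (Row):** $\|pW_c\|_\infty\le3$.
- **Column bound (Col.):** $\|W_cq\|_\infty\le3$.
- **Small residual (Res.):** $|s-pW_cq|\le3\delta_c$.

A pair that violates any of them is *novel*. Lemmas 1 and 3 are stated on the event that the moment estimates of Definition 2 and Lemma 1 are accurate and that the constructions of Lemma 2 succeed. The proof of Theorem 1 accounts for failures.

**Lemma 1.** There is a procedure $\mathrm{Offer}(c,\phi,\psi)$ that either changes nothing or *succeeds* and changes the features at $c$. It preserves (Inv.) and succeeds on every novel pair. At each cut it succeeds at most $r\log_2(\sqrt r/\varepsilon_0)$ times.

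### 5.3 Estimating and Locating Errors

To evaluate a test against a signed automaton, we sample from its absolute value.

**Lemma 2.** Given a weighted automaton $f$ of width at most $r$ and length at most $n$, one can construct a number $Z\le2\|f\|_1$ and a sampler that outputs each $w$ with probability $|f(w)|/Z$ and aborts otherwise. If $f=0$, it always aborts. The construction succeeds with probability $1-\beta'$. Construction and sampling cost $\mathrm{poly}(n,r,|\Sigma|,\log(1/\beta'))$.

Thus $Z\,\mathrm{sign}(f(w))\,G(w)$, taken to be zero on an abort, is an unbiased estimate of $f[G]$ bounded by $Z$.

Call $I$ *tame* if every entry of $\hat M_I$ has $\ell_1$ norm at most $2$. Call it *ready* if all its proper dyadic subintervals are tame. Level-$0$ intervals are always tame. If $I$ is ready, (Inv.) bounds the $\ell_1$ norm of each entry of $\hat M_I$ by $4r^2/\varepsilon_0$.

For a ready interval of level $\ell$, we can therefore estimate $\mathrm{err}_I(G)$ to within $\varepsilon_\ell/2$. The procedure $\mathrm{Check}(I,G)$ does so, and *flags* $G$ if the estimate exceeds $3\varepsilon_\ell/2$. Hence

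$$\text{flagged}\ \Rightarrow\ \mathrm{err}_I(G)>\varepsilon_\ell,\qquad \text{not flagged}\ \Rightarrow\ \mathrm{err}_I(G)\le2\varepsilon_\ell.\tag{1}$$

**Lemma 3.** Let $I$ be a ready interval of level $\ell\ge1$ with midpoint $c$. Put $\delta=\varepsilon_{\ell-1}$ and $\alpha=\delta^2/r^2$. Given $G$ with $\mathrm{err}_I(G)>\varepsilon_\ell$, one can generate a random list of candidates which, with probability at least $\alpha^6/4$, contains one of the following:

- a pair that is novel at $c$;
- a test $G'$ on a half $J$ of $I$ with $\mathrm{err}_J(G')>2\delta$.

Generation uses $\mathrm{poly}(n,|\Sigma|,1/\alpha)$ operations, samples, evaluations of $G$ and of stored features, and calls to Lemma 2.

Every candidate test is a restriction of $G$ or the sign of a weighted automaton of width at most $r$. Every nonzero candidate feature is a stored feature at an endpoint of $I$, multiplied either by such a sign or by a function computed with $\mathrm{poly}(1/\alpha)$ operations and calls to $G$.

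Two properties of Lemma 3 determine the running time. The error shrinks by a factor $O(r^2)$ that does not depend on $\delta$. Also, the tests passed down do not become more expensive to evaluate.

## 6 Distilling an Arbitrary Teacher

**Theorem 2.** Let $P$ have rank at most $r$, and let $0<\varepsilon,\beta<1$. In each case below, samples from $P$ and queries to the teacher yield, with probability at least $1-\beta$, a weighted automaton $F$ of width at most $r$ with the stated property.

**(a)** For any decision rule $\pi$, a rule $\pi_F$ computed from $F$ satisfies
$$\mathrm{Risk}(\pi_F)\le\mathrm{Risk}(\pi)+\varepsilon.$$

**(b)** For any language model $Q$, a language model $Q_F$ computed from $F$ satisfies
$$\mathrm{KL}(P\|Q_F)\le\mathrm{KL}(P\|Q)+\varepsilon.$$

**(c)** For any function $Q:\Sigma^n\to\mathbb R$ given by evaluation queries,
$$\|F-Q\|_1\le\|P-Q\|_1+\varepsilon.$$

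The cost is $n^{O(\log 2r)}\,\mathrm{poly}(|\Sigma|,1/\varepsilon,\log(1/\beta))$. Each prediction costs $\mathrm{poly}(n,r,|\Sigma|)$ and does not use the teacher. In case (a), both costs are multiplied by $|\mathcal A|$.

The bound in (b) is for the whole sequence. The teacher's loss has coefficient one, however large it is. Parts (a) and (b) depend only on the teacher's performance on the data, so changing its answers elsewhere cannot weaken them.

## 7 Conclusion

On low-rank data, every black-box teacher can be matched by a student specified by an automaton no wider than the rank of the data. The cost is polynomial for fixed rank, which already includes the instances that are cryptographically hard from samples, and quasi-polynomial for growing rank.

We do not obtain a cost polynomial jointly in $n$ and $r$. For a perfect teacher and large $r$, the algorithm of Liu and Moitra remains faster. We also require the data to have exactly low rank. Both extensions remain open.

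## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $\chi$ be a parity on $n-1$ bits. Draw $z$ uniformly, and let the last symbol $y$ be $\chi(z)$ flipped with probability $1/4$. Then

$$P(z,y)=2^{-n}\big(1+\tfrac12(-1)^{\chi(z)+y}\big)$$

has rank at most 2. Let the teacher $\pi$ be $\chi$ with each value flipped independently, once and for all, with probability $1/4$.

A classifier that disagrees with $\chi$ on a fraction $e$ of inputs has error $1/4+e/2$. With probability $1-o(1)$, the teacher therefore has error at most $3/8+1/32$. A successful student then has error at most $7/16$, so $e\le3/8$.

It remains to simulate the learner's input. At a new point $z$, the bits $y$ and $\pi(z)$ agree with probability $5/8$. Given that they agree, they differ from $\chi(z)$ with probability $1/10$. Given that they disagree, $y$ is uniform.

From a noisy parity example $(z,b)$, output $(y,\pi(z))=(b,b)$ with probability $5/8$, and a uniformly random unequal pair otherwise. The simulation is exact unless some $z$ repeats, which has probability at most $\tau^22^{1-n}=o(1)$. ∎

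### A.2 Proof of Lemma 1

Drop the subscript $c$. Estimate the entries of $p,q,s$ from fresh samples to accuracy $\zeta=\varepsilon_0^2/(10r^2)$. Existing entries of $\hat H$ are kept, so every entry has this accuracy and lies in $[-1,1]$.

Define the *volume* as $|\det\hat H|/\delta^{d}$, with value $1$ when $d=0$. Perform the first applicable move.

1. If $|(\hat pW)_k|>2$ for some $k$, replace prefix feature $k$ by $\phi$.
2. If $|(W\hat q)_k|>2$ for some $k$, replace suffix feature $k$ by $\psi$.
3. If $|\hat s-\hat pW\hat q|>2\delta$, append both features.

If none applies, change nothing. By Cramer's rule and the Schur complement formula, each move more than doubles the volume.

After a move, recompute $W$. While some $|W_{ji}|>1/\delta$, delete row $i$ and column $j$ of $\hat H$, with their features, and recompute $W$. Each deletion multiplies the volume by $\delta|W_{ji}|>1$.

At the end, $\|W\|_\infty\le1/\delta$ and $d\le r+1$. Hence

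$$\|W(H-\hat H)\|_{\mathrm{op}}\le d^2\zeta/\delta<1,$$

so $H$ is nonsingular. Since $H$ factors through the matrix in Definition 1, it follows that $d\le r$. This proves (Inv.).

The estimates change $pW$ and $Wq$ by at most $r\zeta/\delta\le1$ per entry. They change $s-pWq$ by at most $\zeta+2r^2\zeta/\delta\le\delta$. So every novel pair triggers a move.

Finally, the volume starts at $1$, and Hadamard's inequality bounds it by $(\sqrt r/\delta)^r$. Since $\delta\ge\varepsilon_0$, the bound on successes follows. ∎

### A.3 Proof of Lemma 2

We iterate the following theorem on $\ell_1$ subspace sampling (Dasgupta et al., 2009; see also Cohen and Peng, 2015).

> Given a matrix $C$ with at most $r$ rows and $0<\gamma,\beta'<1$, a randomized polynomial-time algorithm returns, with probability at least $1-\beta'$, a matrix $C'$ with $\mathrm{poly}(r,1/\gamma,\log(1/\beta'))$ columns such that $\|yC\|_1\le\|yC'\|_1\le(1+\gamma)\|yC\|_1$ for all row vectors $y$.

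Write $f(w)=A_1(w_1)\cdots A_k(w_k)$, and set $C_k=(1)$. For $t=k,\dots,1$, apply the theorem to the matrices $A_t(o)C_t$, $o\in\Sigma$, placed side by side. Use $\gamma=1/(2k)$ and failure probability $\beta'/k$. This gives $C_{t-1}$ with

$$\sum_o\|yA_t(o)C_t\|_1\le\|yC_{t-1}\|_1\le\Big(1+\frac1{2k}\Big)\sum_o\|yA_t(o)C_t\|_1 .$$

Then $Z=\|C_0\|_1$ lies between $\|f\|_1$ and $e^{1/2}\|f\|_1$.

If $Z>0$, start from $y_0=1$. At step $t$, choose $o$ with probability

$$\|y_{t-1}A_t(o)C_t\|_1\,/\,\|y_{t-1}C_{t-1}\|_1$$

and set $y_t=y_{t-1}A_t(o)$. Abort with the remaining probability. The probability of $w$ telescopes to $|f(w)|/Z$. ∎

### A.4 Proof of Lemma 3

Let $I=(a,b]$ and $W=W_c$. We generate all the candidates described below for every entry $(i,j)$ of $M_I$. For the analysis, fix an entry whose error exceeds $\varepsilon_\ell=40r^2\delta$. Put

$$\phi=\phi_{a,i},\qquad \psi=\psi_{b,j},\qquad \theta=\alpha^4/2,\qquad N=\lceil100/\alpha^8\rceil .$$

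Note that $\delta\le1/80$, so $\alpha\le1/4$.

Let $u$ and $v$ denote strings on the left and right halves of $I$. Let $\mu$ and $\nu$ be their marginal laws under $P$. Let $y(u)$ and $\hat y(u)$ be row $i$ of $M_{(a,c]}(u)$ and $\hat M_{(a,c]}(u)$. Let $z(v)$ and $\hat z(v)$ be column $j$ of $M_{(c,b]}(v)$ and $\hat M_{(c,b]}(v)$. Then

$$\|y(u)\|_\infty\le\mu(u),\qquad \|z(v)\|_\infty\le\nu(v).$$

Define

$$R(u,v)=y(u)Wz(v)-M_I(uv)_{ij}.$$

For tests $g(u)$ and $h(v)$, the pair $(\phi g,\,h\psi)$ at cut $c$ has

$$p=y[g],\qquad q=z[h],\qquad pWq-s=\sum_{u,v}g(u)R(u,v)h(v).\tag{2}$$

The error in entry $(i,j)$ equals $T_1+T_2+T_3$, where

$$T_1=\sum_v(\hat y-y)[G(\cdot,v)]\;W\hat z(v),$$

$$T_2=\sum_u y(u)W\,(\hat z-z)[G(u,\cdot)],$$

$$T_3=\sum_{u,v}G(u,v)R(u,v).$$

At least one of the following three cases must hold.

**Case 1: $|T_1|>15r^2\delta$.**

For each $k$, let $f_k(v)=(W\hat z(v))_k$. This is a weighted automaton of width at most $r$. Let $\sigma_k=\mathrm{sign}(f_k)$. The candidates are:

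- the test $\sigma_k$ on the right half;
- the pair $(0,\sigma_k\psi)$;
- the test $G(\cdot,v)$ on the left half, with $v$ drawn from the sampler for $f_k$.

Suppose first that $\|f_k\|_1>5r$ for some $k$. We have

$$\|f_k\|_1=(Wz[\sigma_k])_k+\big(W(\hat z-z)[\sigma_k]\big)_k .$$

Either $\sigma_k$ has error above $2\delta$, or the second term is at most $2r$. In the latter case the first term exceeds $3$, so $(0,\sigma_k\psi)$ violates (Col.).

Now suppose that $\|f_k\|_1\le5r$ for all $k$. Let $V^*$ be the set of $v$ with $\|(\hat y-y)[G(\cdot,v)]\|_\infty>2\delta$. This norm never exceeds $3$, because the left half is tame. Thus

$$15r^2\delta<|T_1|\le10r^2\delta+3\sum_k\sum_{v\in V^*}|f_k(v)| .$$

Some $k$ therefore has $\sum_{v\in V^*}|f_k(v)|>5r\delta/3$. Its sampler has $Z\le10r$, so it outputs a member of $V^*$ with probability at least $\delta/6$.

**Case 2: $|T_2|>7r\delta$.**

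Let $e(u)=(\hat z-z)[G(u,\cdot)]$. Tameness gives $\|e(u)\|_\infty\le3$. Estimate $e_k(u)$ using $N$ draws from the sampler for $\hat z_k$ and $N$ data samples, with the same draws for every $u$. The resulting function $\hat e_k(u)$ is a fixed linear combination of at most $2N$ values $G(u,v)$. For each $u$,

$$\mathbb E|\hat e_k(u)-e_k(u)|\le5/\sqrt N\le\theta .$$

Let $g_k=\mathrm{clip}(\hat e_k/(2\delta))$. The candidates are the pairs $(\phi g_k,0)$ and the test $G(u,\cdot)$ for one $u\sim\mu$.

If $\mu\{\|e\|_\infty>2\delta\}\ge\theta$, that test works with probability at least $\theta$. Otherwise, Markov's inequality and the fact that clipping is 1-Lipschitz give, with probability at least $1/2$,

$$\sum_k\mathbb E_\mu|2\delta g_k-e_k|\le2r\theta+3r\theta .$$

Since $|(y(u)W)_k|\le(r/\delta)\mu(u)$, this implies

$$\Big|T_2-2\delta\sum_k(y[g_k]W)_k\Big|\le5r^2\theta/\delta\le\delta .$$

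Hence $|(y[g_k]W)_k|>3$ for some $k$, and $(\phi g_k,0)$ violates (Row).

**Case 3: $|T_3|>18r\delta$.**

We extract a product test from $G$ by a clipped power iteration.

*Bounding $R$.* The matrix $R$ has rank at most $2r$, because each of its two terms has rank at most $r$. It vanishes outside $\operatorname{supp}\mu\times\operatorname{supp}\nu$. On this set, write $R(u,v)=\mu(u)\nu(v)\rho(u,v)$.

Let $P_I$ be the joint law of the two halves. The matrix with entries $P_I(uv)/\sqrt{\mu(u)\nu(v)}$ has rank at most $r$, and its operator norm is at most $1$ by Cauchy–Schwarz. Its Frobenius norm is therefore at most $\sqrt r$. Also,

$$|M_I(uv)_{ij}|\le P_I(uv),\qquad |y(u)Wz(v)|\le(r^2/\delta)\,\mu(u)\nu(v).$$

Consequently,

$$\|\rho\|_{L^2(\mu\otimes\nu)}\le\sqrt r+r^2/\delta\le B:=2r^2/\delta .$$

*An operator with a large eigenvalue.* On functions on $\operatorname{supp}\mu$, define

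$$(\mathcal Tg)(u)=\sum_{u',v}g(u')R(u',v)G(u,v).$$

If $|g|\le1$, then $|\mathcal Tg|\le B$. By (2), the pair $(\phi g,\,G(u,\cdot)\psi)$ violates (Res.) exactly when $|(\mathcal Tg)(u)|>3\delta$.

The operator $\mathcal T$ has trace $T_3$ and rank at most $2r$. It therefore has a complex eigenvalue $\lambda$ with $|\lambda|>9\delta$. Choose a left eigenfunction $\xi$ with $\mathbb E_\mu|\xi|^2=1$, and write $\Xi(g)=\mathbb E_\mu[\xi g]$. Then

$$\Xi(\mathcal Tg)=\lambda\,\Xi(g),\qquad |\Xi(g)|\le\|g\|_{L^2(\mu)} .$$

The eigenvalue equation reads

$$\lambda\,\xi(u')=\mathbb E_{v\sim\nu}\big[\rho(u',v)\,\Xi(G(\cdot,v))\big].$$

By Cauchy–Schwarz, $\mathbb E_\nu|\Xi(G(\cdot,v))|^2\ge|\lambda|^2/B^2\ge2\alpha^2$. Since $|\Xi(G(\cdot,v))|\le1$,

$$\Pr_{v\sim\nu}\big[\,|\Xi(G(\cdot,v))|\ge\alpha\,\big]\ge\alpha^2.\tag{3}$$

*The candidates.* Draw $v\sim\nu$ and set $g_0=G(\cdot,v)$. Let $D=\lceil\log_2(1/\alpha)\rceil+1$, so that $D\le1/\alpha$.

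For $t=0,\dots,D-1$, estimate $(\mathcal Tg_t)(u)=pWq-s$ by replacing the expectations $p,q,s$ with averages over $N$ fresh samples. Use the same samples for every $u$. Call the result $\widehat{\mathcal T}g_t$, and set

$$g_{t+1}=\mathrm{clip}\big(\widehat{\mathcal T}g_t/(3\delta)\big).$$

The function $\widehat{\mathcal T}g_t(u)$ is a linear combination of $N$ values $G(u,v')$ with stored numerical coefficients. In particular, evaluating $g_{t+1}$ does not call $g_t$.

Finally, draw a fresh $u\sim\mu$. The candidates are the pairs $(\phi g_t,\,G(u,\cdot)\psi)$ for $t<D$.

*Analysis.* For each fixed $u$, conditionally on $g_t$, the root-mean-square error of $\widehat{\mathcal T}g_t(u)$ is at most $(2r^2/\delta+1)/\sqrt N\le 3r^2/(\delta\sqrt N)$. Therefore, conditionally on $g_0$,

$$\mathbb E\sum_{t<D}\frac{\|\widehat{\mathcal T}g_t-\mathcal Tg_t\|_{L^2(\mu)}}{3\delta}\le\frac{D}{\alpha\sqrt N}\le\frac\alpha4 .$$

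By (3) and Markov's inequality, with probability at least $\alpha^2/2$ we have $|\Xi(g_0)|\ge\alpha$ and the sum above is at most $\alpha/2$. We claim that, on this event,

$$\mu\{|\mathcal Tg_t|>3\delta\}>\theta\quad\text{for some }t<D.\tag{4}$$

Suppose not. Then clipping changes $\mathcal Tg_t/(3\delta)$ by at most $B\sqrt\theta/(3\delta)\le\alpha/2$ in $L^2(\mu)$. Since clipping is 1-Lipschitz,

$$\|g_{t+1}-\mathcal Tg_t/(3\delta)\|_{L^2(\mu)}\le\alpha .$$

Applying $\Xi$ gives $|\Xi(g_{t+1})|\ge3|\Xi(g_t)|-\alpha$. By induction, $|\Xi(g_D)|\ge2^D\alpha>1$. This contradicts $|g_D|\le1$ and proves (4).

Given (4), the fresh $u$ yields a novel pair with probability at least $\theta$. The overall probability is at least $\alpha^2\theta/2=\alpha^6/4$.

The success probabilities in Cases 1 and 2 are also at least $\alpha^6/4$, and all candidates have the stated form. ∎

### A.5 Proof of Theorem 1

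The learner uses two routines.

**Repair$(I,G)$** is called when $I$ is ready and $G$ has been flagged on $I$. It repeatedly generates the list from Lemma 3, runs Offer on its pairs, and runs Check on its tests. At the first successful offer, it rebuilds the model and stops. At the first flagged test $G'$ on a half $J$, it continues with Repair$(J,G')$.

**Stabilize** visits the intervals in order of increasing level. On each $I$, it runs Check on the sign of every entry of $\hat M_I$. If a test is flagged, it calls Repair and starts again.

The learner runs Stabilize initially. On receiving $G$, it runs Check$((0,n],G)$ and accepts if $G$ is not flagged. Otherwise it runs Repair and then Stabilize.

*Correctness.* Suppose Stabilize passes an interval of level $\ell$. Entries of $M_I$ have $\ell_1$ norm at most $1$. By (1), entries of $\hat M_I$ then have $\ell_1$ norm at most $1+2\varepsilon_\ell\le2$. Thus each interval is ready when visited, and all intervals are tame when Stabilize ends. In particular, $\|F\|_1\le2$. By (1), an accepted test has error at most $2\varepsilon_L=\varepsilon$.

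*Number of revisions.* By (1), Lemma 1 and Lemma 3, each list produces a successful offer or a flagged test on a half with probability at least $(\varepsilon_0/r)^{12}/4$. Halves of a ready interval are ready. No test is flagged at level $0$, where every error is at most $\varepsilon_0$.

So each repair descends at most $L$ levels and ends in a successful offer. By Lemma 1, the total number of repairs, including those made by Stabilize, is at most

$$K=nr\log_2(\sqrt r/\varepsilon_0).$$

This has the stated order.

*Cost.* Every test used is a restriction of an input test or of the sign of a width-$r$ automaton. It costs one oracle call or polynomially many operations to evaluate.

A feature at $c$ is a frozen copy of a feature at an endpoint of the interval with midpoint $c$, multiplied by one new factor. That endpoint is $0$, $n$, or the midpoint of an interval of higher level. Hence each feature has at most $L$ factors, and each factor makes $\mathrm{poly}(r/\varepsilon_0)$ test evaluations. These costs add.

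Let $\beta'>0$. Each estimate in Definition 2, Offer and Check uses fresh randomness, drawn after the functions involved are fixed. Its range and inverse accuracy are $\mathrm{poly}(r,|\Sigma|,1/\varepsilon_0)$. By Hoeffding's inequality, it fails with conditional probability at most $\beta'$ at a cost polynomial in these parameters, $n$ and $\log(1/\beta')$. The same holds for each construction in Lemma 2. It also holds for each loop of Repair, which we cap at $\lceil4(r/\varepsilon_0)^{12}\ln(1/\beta')\rceil$ lists.

Before the first failure, the number of such events and the total cost are at most

$$\mathrm{poly}\big(m,n,r,|\Sigma|,1/\varepsilon_0,\log(1/\beta')\big).$$

Choose $\beta'$ inverse-polynomially small in $m,n,r,|\Sigma|,1/\varepsilon_0$ and $1/\beta$. A union bound then gives total failure probability at most $\beta$. Finally,

$$1/\varepsilon_0=2(40r^2)^L/\varepsilon=n^{O(\log 2r)}/\varepsilon .\qquad∎$$

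### A.6 Proof of Theorem 2

In each case we associate at most three tests with the current automaton $F$. Run Theorem 1 with an accuracy $\eta$ chosen below. Present these tests in turn, recomputing them after every revision. After at most $3(K+1)$ presentations, all tests associated with one $F$ have been accepted. Output that $F$.

**(a)** For a rule $\pi'$, define

$$G_{\pi'}(x)=\frac1n\sum_t\mathrm{loss}_t(\pi'(x_{<t}),x_t).$$

For a prefix $h$ of length $t-1$, let $\pi_F(h)$ minimize $\sum_oF(ho)\,\mathrm{loss}_t(a,o)$ over $a\in\mathcal A$. Then $\pi_F$ minimizes $F[G_{\pi'}]$ over all rules, even when $F$ is signed. Use the tests $G_\pi$ and $G_{\pi_F}$, with $\eta=\varepsilon/(2n)$. We obtain

$$P[G_{\pi_F}]\le F[G_{\pi_F}]+\eta\le F[G_\pi]+\eta\le P[G_\pi]+2\eta .$$

Multiplying by $n$ proves the claim.

**(b)** Put $\gamma=\varepsilon/(12n)$, $\Lambda=\ln(|\Sigma|/\gamma)$ and $\eta=\varepsilon/(6n\Lambda)$. Define

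$$Q'(o\mid h)=(1-\gamma)Q(o\mid h)+\frac\gamma{|\Sigma|},\qquad Q_F(o\mid h)=(1-\gamma)\frac{F(ho)_+}{\sum_{o'}F(ho')_+}+\frac\gamma{|\Sigma|}.$$

If the denominator vanishes, let $Q_F(\cdot\mid h)$ be uniform. Use the three tests

$$\frac{\ln Q'(x)}{n\Lambda},\qquad\frac{\ln Q_F(x)}{n\Lambda},\qquad\mathbf 1\{F(x)<0\}.$$

Acceptance of the third shows that $F$ has negative mass at most $\eta$. Each prefix marginal of $F$ therefore has negative mass at most $\eta$ and positive mass at most $2$.

For every $h$, Gibbs' inequality gives

$$\sum_oF(ho)_+\ln\frac{Q'(o\mid h)}{Q_F(o\mid h)}\le-\ln(1-\gamma)\sum_oF(ho)_+\le2\gamma\sum_oF(ho)_+ .$$

Each log-ratio has absolute value at most $\Lambda$. Summing over prefixes and positions,

$$\sum_xF(x)\ln\frac{Q'(x)}{Q_F(x)}\le n(4\gamma+\eta\Lambda).$$

By the first two tests, replacing $F$ with $P$ changes this sum by at most $2n\eta\Lambda$. Also, $Q(x)\le e^{2\gamma n}Q'(x)$ for all $x$. The claim is trivial if $\mathrm{KL}(P\|Q)=\infty$. Otherwise,

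$$\mathrm{KL}(P\|Q_F)-\mathrm{KL}(P\|Q)=\mathbb E\ln\frac{Q(X)}{Q_F(X)}\le6n\gamma+3n\eta\Lambda=\varepsilon .$$

**(c)** Use $G=\mathrm{sign}(F-Q)$ and $\eta=\varepsilon$. Then

$$\|F-Q\|_1=F[G]-Q[G]\le P[G]-Q[G]+\varepsilon\le\|P-Q\|_1+\varepsilon .\qquad∎$$
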